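# A sharp threshold for the bounded control of opinion spreading in a bistable chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chain of $N$ agents with nearest-neighbour diffusion and self-evolution $\lambda(y-y^3)$, controlled at its two ends. For small $\lambda>0$ we estimate the least control amplitude that steers every initial state exactly to the neutral consensus, the time horizon being free. When $\lambda=\kappa/N$, this amplitude is asymptotic to $\sqrt{\kappa/(6N)}$ if $\kappa<\pi^2$, and is doubly exponential in $N$ if $\kappa>\pi^2$. The transition is caused by the exponentially small splitting of the separatrices of the planar map that generates the steady states.

## 1 Introduction

This paper asks how strong an influence on the two ends of a chain of agents must be in order to impose a consensus, when it may act for as long as needed.

We use the model of Ruiz-Balet and Zuazua [12]. Agent $j\in\{1,\dots,N\}$ holds an opinion $y_j\in\mathbb R$, and

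$$
\boldsymbol y_t=\mathcal A\boldsymbol y+\lambda\,\boldsymbol G(\boldsymbol y)+\mathcal B\boldsymbol v. \tag{1}
$$

Here $(\mathcal A\boldsymbol y)_j=\frac13\sum_{|i-j|=1}(y_i-y_j)$, the sum running over the neighbours of $j$ in the chain. The self-evolution is $\boldsymbol G(\boldsymbol y)=(G(y_1),\dots,G(y_N))^T$, and the control term is $\mathcal B\boldsymbol v=(v_1,0,\dots,0,v_N)^T$.

For globally Lipschitz $G$ with $G(0)=0$ and $\lambda=1/N^2$, it is shown in [12] that the state can be brought exponentially close to $0$ in time $N^2T$, at a cost independent of $N$. The proof treats (1) as a discretized heat equation. For the scalings $\lambda=1/N$ and $\lambda=1$, the method gives only upper bounds that diverge with $N$. This leaves open the scaling at which a bounded influence really becomes insufficient.

We answer this question for agents whose opinions mature towards $\pm1$. We consider two nonlinearities:

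- the *cubic case*, $G(y)=y-y^3$;
- the *Lipschitz case*, in which $G(y)=y-y^3$ on $[-2,2]$ and $G$ is continued by its tangent lines at $\pm2$. This one satisfies the hypotheses of [12].

Let $M(N,\lambda)$ be the infimum of the numbers $M$ such that every $\boldsymbol y^0\in\mathbb R^N$ can be steered exactly to $0$, in some finite time, by controls with $|v_1|,|v_N|\le M$. Define the critical size

$$
N_c(\lambda)=\frac{\pi^2}{\lambda}-\sqrt{\frac6\lambda}\,\log\frac1\lambda .
$$

**Theorem 1.** *There exist $\lambda_0,C_0>0$ such that the following holds for $0<\lambda\le\lambda_0$ and $N\ge2$. All implied constants are absolute.*

*(a) If $N\le N_c-C_0\lambda^{-1/2}$, then in both cases*

$$
M(N,\lambda)=\sqrt{\frac\lambda6}\,\Big(1+O\big(\sqrt\lambda+e^{-\sqrt\lambda\,N}+e^{-\sqrt\lambda\,(N_c-N)}\big)\Big).
$$

*(b) If $N\ge N_c+C_0\lambda^{-1/2}$, then*

$$
\log\log M(N,\lambda)=\frac{\log3}{2}\,(N-N_c)+O(\lambda^{-1/2})\qquad\text{in the cubic case},
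$$

$$
\log\frac{M(N,\lambda)}{\sqrt\lambda}=\frac\nu2\,(N-N_c)+O(1)\qquad\text{in the Lipschitz case},
$$

*where $\nu>0$ is defined by $\cosh\nu=1+33\lambda/2$.*

*(c) In the range of (b) there is a number $E(N,\lambda)$, satisfying the same estimates as $M(N,\lambda)$, with the following property. Let $\boldsymbol y^0=(-1,\dots,-1)^T$, let $T>0$ be arbitrary, and let $\int_0^T(v_1^2+v_N^2)\,dt\le E^2$. Then at least $N_c/3$ agents keep a negative opinion throughout $[0,T]$.*

**Remark 1.** We comment on the meaning and scope of the theorem.

- Fix $\kappa>0$ and take $\lambda=\kappa/N$. As $N\to\infty$, we have $M\sim\sqrt{\kappa/(6N)}$ if $\kappa<\pi^2$, and $M\to\infty$ if $\kappa\ge\pi^2$. In the cubic case with $\kappa\ge\pi^2$,
$$
\frac1N\log\log M\longrightarrow\frac{\log3}{2}\Big(1-\frac{\pi^2}{\kappa}\Big).
$$
The critical scaling is therefore the one called intermediate in [12].

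- The value $\sqrt{\lambda/6}$ is what the equation $y_t=\frac13y_{xx}+\lambda(y-y^3)$ suggests. Its steady states conserve $\frac16y_x^2-\frac\lambda4(1-y^2)^2$. Those with a critical value in $(-1,1)$ therefore have flux $|y_x|/3\le\sqrt{\lambda/6}$, on an interval of any length. The theorem locates the size at which this parabolic prediction fails.

- The estimates are uniform in $N$, so they also cover a fixed small $\lambda$. Part (c) shows that beyond the threshold the $L^2$ cost is large for every time horizon.

- Part (a) concerns the amplitude only. We do not estimate the control time or the $L^2$ norm of those controls.

The finite-difference approach to the control of networks was developed for linear models in [1]. Its nonlinear version [12] rests on the Carleman estimates of Boyer and Le Rousseau [2]. Control along paths of steady states is due to Coron and Trélat [5]. It was combined with barriers, for reaction-diffusion equations under constraints, in [11, 13], and Section 2 uses both ideas. In particular, Pouchol, Trélat and Zuazua [11] show that a balanced bistable equation can be steered to its unstable constant state by bounded Dirichlet controls on intervals of every length. Theorem 1 shows that long chains behave very differently.

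That a lattice can pin fronts has been known since Keener [9]. For the uncontrolled cubic chain, Cicalese, Melillo and Solombrino [3] recently proved the continuum law of motion for logarithmically separated layers on fine meshes, and pinning when $\lambda>3$ in our notation. Our threshold lies outside both regimes. It occurs where the interaction of distant layers competes with an exponentially small lattice effect.

The size of that effect was computed by formal exponential asymptotics in [10]. We need rigorous bounds from both sides, and we prove them in Section 3. The passage to complex time follows the method of Lazutkin, completed for the standard map by Gelfreich [7]; see [6] for general upper bounds. The use of positivity of a Borel transform comes from Suris [15] and Gelfreich and Sauzin [8].

The paper is organized as follows.

- Section 2 expresses $M(N,\lambda)$ exactly in terms of steady states.
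- Section 3 measures the splitting of the separatrices.
- Section 4 proves Theorem 1.
- Section 5 lists some open questions.

## 2 Preliminaries

### 2.1 Comparison and local controllability

Put $\mu=3\lambda$ and $\Delta y_j=y_{j+1}-2y_j+y_{j-1}$. With $t=3\tau$ and $\boldsymbol u(\tau)=3\boldsymbol v(3\tau)$, system (1) becomes

$$
\dot y_j=\Delta y_j+\mu G(y_j)\quad(1\le j\le N),\qquad y_0=y_1+u_1,\quad y_{N+1}=y_N+u_N. \tag{2}
$$

Inequalities between vectors are componentwise. We use two classical facts.

*Comparison* [14, Chapter 3]. System (2) is cooperative, so ordered initial data and ordered controls give ordered solutions. For constant controls, if $\dot{\boldsymbol y}(0)\ge0$ (respectively $\le0$), the solution is nondecreasing (respectively nonincreasing). If it is also bounded, it converges to a steady state.

*The linear test* [4, Theorem 3.8]. Suppose that the linearization of a $C^1$ control system at a steady pair $(\boldsymbol y_e,\boldsymbol u_e)$ is controllable, and let $\varepsilon>0$. Then any two states close enough to $\boldsymbol y_e$ can be joined by a control with $|\boldsymbol u-\boldsymbol u_e|\le\varepsilon$. This applies at every steady state of (2): the linearization is tridiagonal with nonzero off-diagonal entries, so Kalman's condition holds.

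### 2.2 The least amplitude in terms of steady states

An *orbit* is a sequence $(Y_j)_{j\in\mathbb Z}$ with $\Delta Y_j+\mu G(Y_j)=0$. For $\alpha\in\mathbb R$, let $Y(\alpha)$ be the orbit with $Y_0=\alpha$ such that $Y_{-1}=Y_1$ if $N$ is odd, and $Y_{-1}=Y_0$ if $N$ is even. Set

$$
n=\Big\lfloor\frac{N-1}2\Big\rfloor,\qquad \Gamma(\alpha)=(Y_{n+1-N},\dots,Y_n),\qquad P(\alpha)=Y_{n+1}-Y_n .
$$

The vectors $\Gamma(\alpha)$ are exactly the steady states of (2) that are symmetric under $j\mapsto N+1-j$. The corresponding controls are $u_1=u_N=P(\alpha)$.

**Proposition 2.** *Let $G\in C^1(\mathbb R)$ satisfy $G(0)=0$ and $G(y)\operatorname{sign}y\to-\infty$ as $|y|\to\infty$. For all $\lambda>0$ and $N\ge2$,*

$$
3M(N,\lambda)=m^*:=\sup\big\{|P(\alpha)|:\ P(\alpha)\Gamma_j(\alpha)<0\text{ for some }j\big\},
$$

*where $\sup\emptyset=0$.*

*Proof.* Suppose that $P(\alpha)>0$ and that $\Gamma(\alpha)$ has a negative entry. A solution starting at $\Gamma(\alpha)$ with $u_1,u_N\le P(\alpha)$ stays below $\Gamma(\alpha)$, so it never reaches $0$. The case of opposite signs is analogous. Hence $3M\ge m^*$.

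Now let $m>m^*$ and $\boldsymbol y^0\in\mathbb R^N$. Choose $R\ge\max_j|y^0_j|$ with $\mu G(R)\le-m$ and $\mu G(-R)\ge m$. The cube $[-R,R]^N$ is invariant under controls bounded by $m$.

First apply $u_1=u_N=-m$. The solution starting from the constant $R$ decreases to a symmetric steady state $\Gamma(\alpha_-)$ with $P(\alpha_-)=-m$. Since $m>m^*$, we have $\Gamma(\alpha_-)\le0$. A zero entry would force its neighbours to vanish, hence all entries, contradicting $P(\alpha_-)\neq0$. So all entries are negative. By comparison, the solution starting from $\boldsymbol y^0$ enters $[-R,0]^N$ in finite time.

Next apply $u_1=u_N=m$. The solution starting from the constant $-R$ increases to some $\Gamma(\alpha_+)$ with $P(\alpha_+)=m$, and $\Gamma(\alpha_+)\ge0$ because $m>m^*$. Our solution is squeezed between this one and $\Gamma(\alpha_+)$, so it converges to $\Gamma(\alpha_+)$.

We claim that $|P|\le m$ on $[0,\alpha_+]$. For $\alpha>0$ the vector $\Gamma(\alpha)$ has a positive entry, so $P(\alpha)\ge-m^*$. If $P>m$ somewhere in $(0,\alpha_+)$, then $P(\alpha')=m$ for some $\alpha'\in(0,\alpha_+)$, since $P(0)=0$. Then $\Gamma(\alpha')\ge0\ge-R$, and comparison gives $\Gamma(\alpha')\ge\Gamma(\alpha_+)$. This is false at the central entry, which proves the claim.

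Finally, cover the arc $\Gamma([0,\alpha_+])$ by finitely many of the neighbourhoods given by the linear test. Passing from one to the next, we steer the state from near $\Gamma(\alpha_+)$ to $\Gamma(0)=0$ with controls bounded by $m+\varepsilon$. Hence $3M\le m^*$. ∎

## 3 The impact of discreteness on the steady states

In this section $G$ is the cubic. Define $h>0$ and $S$ by

$$
\mu=2\sinh^2h,\qquad S(y)=2y+\mu(y^3-y).
$$

Orbits satisfy $Y_{j+1}+Y_{j-1}=S(Y_j)$, and $h=\sqrt{3\lambda/2}\,(1+O(\lambda))$. From now on $h$ is small, $c$ and $C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

### 3.1 The separatrices

For $x\in\mathbb C$ let

$$
d(x)=\operatorname{dist}\big(\operatorname{Im}x,\tfrac\pi2+\pi\mathbb Z\big),\qquad \varrho(x)=\min\big\{1,\operatorname{dist}\big(x,\tfrac{i\pi}2+i\pi\mathbb Z\big)\big\},
$$

and let $\Omega=\{x:\operatorname{Re}x<d(x)-Dh\}$.

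**Lemma 3.** *For a large absolute constant $D$ and all small $h$, there is a holomorphic $i\pi$-periodic function $U$ on $\Omega$, with $U(\bar x)=\overline{U(x)}$, such that*

$$
U(x+h)+U(x-h)=S(U(x))\qquad(x+h\in\Omega), \tag{3}
$$

$$
|U(x)-\tanh x|\le Ch^2e^{4\operatorname{Re}x}\varrho(x)^{-3}. \tag{4}
$$

*Proof.* In this proof the constants do not depend on $D$, which is large, and we take $h\le1/D$. Write $q=\tanh x$ and $\sigma=q'=\cosh^{-2}x$. On $\Omega$ we have

$$
\varrho\ge Dh/\sqrt2,\qquad |q|\le C/\varrho,\qquad |\sigma(x-h)|\asymp|\sigma(x)|\asymp e^{2\operatorname{Re}x}\varrho^{-2}.
$$

The domain omits a sector of half-angle $\pi/4$ to the right of each pole. So $\varrho(x-s)\ge c\min\{1,\varrho(x)+s\}$ for $s\ge0$. For fixed $a>0$ and $p\ge2$ it follows that

$$
\sum_{l\ge0}e^{a\operatorname{Re}(x-lh)}\varrho(x-lh)^{-p}\le Ch^{-1}e^{a\operatorname{Re}x}\varrho(x)^{1-p}. \tag{5}
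$$

The addition formula gives

$$
q(x+h)+q(x-h)=\frac{2q}{1+\mu\sigma/2}=S(q)+r,\qquad r=\frac{\mu^2q\sigma^2}{2+\mu\sigma}.
$$

Put $U=q+\sigma\eta$ and $J(x)=\sigma(x)\sigma(x-h)\big(\eta(x)-\eta(x-h)\big)$. By the last identity and its derivative, (3) is equivalent to

$$
J(x+h)-J(x)=-\sigma Q,\qquad Q=r+r'\eta-\mu\big(3q\sigma^2\eta^2+\sigma^3\eta^3\big).
$$

It therefore suffices to find a fixed point of

$$
\eta\longmapsto-\sum_{k\ge0}\frac{\sum_{l>k}(\sigma Q)(x-lh)}{\sigma(x-kh)\,\sigma(x-kh-h)}. \tag{6}
$$

We work with holomorphic $i\pi$-periodic functions on $\Omega$ that commute with conjugation, and with the norms

$$
\|\eta\|=\sup_\Omega\frac{|\eta|\,\varrho}{h^2e^{2\operatorname{Re}x}},\qquad \|Q\|_*=\sup_\Omega\frac{|Q|\,\varrho^5}{h^4e^{4\operatorname{Re}x}}.
$$

By (5), first with $(a,p)=(6,7)$ and then with $(2,2)$, the right side of (6) has norm at most $C\|Q\|_*$. Also $\|r\|_*\le C$. Each remaining term of $Q$ gains a factor $(h/\varrho)^2\le2D^{-2}$. On a ball $\|\eta\|\le K$, those terms thus have norm and Lipschitz constant $O_K(D^{-2})$. Choosing $K$ and then $D$ large makes (6) a contraction of the ball. Its fixed point gives (4). ∎

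Write $U(x)=\Psi(\tanh x)$. By (4), $\Psi$ is holomorphic on a complex neighbourhood of $[-3,3/4]$ that does not depend on $h$, the singularity at $-1$ being removable. There $\Psi(q)=q+O(h^2|1+q|^2)$.

The shift $x\mapsto x+h$ acts on $q$ by $q\mapsto(q+\tanh h)/(1+q\tanh h)$. This map fixes $-1$ with multiplier $e^{2h}$. Conjugating it by $\Psi$ gives a function $g$ with $g(U(x))=U(x+h)$. Both $g$ and $g^{-1}$ are analytic and increasing on $[-5/2,2/3]$. On that interval, (3) and Cauchy's estimates give

$$
g+g^{-1}=S,\qquad g(y)=y+h(1-y^2)+O(h^2|1+y|),\qquad \log g'(y)=2h+O(h|1+y|). \tag{7}
$$

Similarly, $g_+(y):=-g^{-1}(-y)$ satisfies, on $[-2/3,5/2]$,

$$
g_++g_+^{-1}=S,\qquad g_+(y)=y+h(1-y^2)+O(h^2|1-y|),\qquad \log g_+'(y)=-2h+O(h|1-y|). \tag{8}
$$

In the plane of pairs $(Y_j,Y_{j+1})$, the graph of $g$ is the unstable curve of $(-1,-1)$, and the graph of $g_+$ is the stable curve of $(1,1)$. For the differential equation the corresponding curves coincide. Here their difference is the odd function

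$$
\Sigma(y)=g(y)-g_+(y)=g(y)-g(-y)-S(y).
$$

**Proposition 4.** *Let $\delta=h^{-3}e^{-\pi^2/h}$. For small $h$ we have $|\Sigma|\le C\delta$ on $[-2h,2h]$, and there is $y^*\in[-2h,0)$ with $\Sigma(y^*)\ge c\delta$.*

### 3.2 Two auxiliary lemmas

**Lemma 5.** *Let $I$ be an open interval, possibly unbounded. Let $\chi$ be holomorphic on $\{|\operatorname{Re}z|<1,\ \operatorname{Im}z\in I\}$, with $|\chi(z)|\le\epsilon(\operatorname{Im}z)$ and $\|\epsilon\|_{L^1(I)}+\|\epsilon\|_{L^\infty(I)}\le A$. Then there is a holomorphic function $\omega$ on*

$$
\{-\tfrac14<\operatorname{Re}z<\tfrac54,\ \operatorname{dist}(\operatorname{Im}z,\mathbb R\setminus I)>1\}
$$

*such that $|\omega|\le CA$, and $\omega(z+1)-\omega(z)=\chi(z)$ for $|\operatorname{Re}z|<\frac14$.*

*Proof.* For $0<\operatorname{Re}z<1$ set

$$
\omega(z)=\frac1{2i}\int_{iI}\chi(s)\cot\pi(s-z)\,ds,
$$

with the path oriented upwards. To continue $\omega$, indent the path along a half-circle of radius $1/2$ centred at $i\operatorname{Im}z$. Indent to the left if $\operatorname{Re}z<1/4$, and to the right if $\operatorname{Re}z>3/4$. Then $s-z$ stays at distance at least $1/4$ from $\mathbb Z$, which gives the bound. The residue at $s=z$ gives the difference equation. ∎

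The next lemma is the source of the lower bound in Proposition 4.

**Lemma 6.** *Let $b_0\ge1$. There is no pair of holomorphic functions $\phi^\pm$ on $\{\operatorname{Im}z<-b_0,\ \pm\operatorname{Re}z>-5\}$ such that*

$$
\phi^\pm(z+1)-2\phi^\pm(z)+\phi^\pm(z-1)=2\phi^\pm(z)^3,\qquad \phi^\pm(z)=\frac1z+O(|z|^{-3}),\qquad \phi^+(z)=-\overline{\phi^-(-\bar z)}, \tag{9}
$$

*and such that $k(z):=e^{2\pi iz}\big(\phi^-(z)-\phi^+(z)\big)$ is $O(|z|^{-2})$ for $|\operatorname{Re}z|<5$.*

*Proof.* Suppose that such a pair exists. We first glue the two functions together. Let $b_1=b_0+1$. Let $\gamma^\mp$ run horizontally from $-ib_1$ to $\pm4-ib_1$, and then vertically down to infinity. Define

$$
H^\mp(z)=\frac1{2\pi iz}\int_{\gamma^\mp}\frac{s\,k(s)}{z-s}\,ds\qquad(\operatorname{Im}z<-b_1-1,\ \pm\operatorname{Re}z<3).
$$

Here $|z-s|\ge1$ and $sk(s)=O(|s|^{-1})$, so $H^\pm=O(|z|^{-2}\log|z|)$. By Cauchy's formula, $H^--H^+=k$ for $|\operatorname{Re}z|<3$. Hence

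$$
\Phi=\phi^\pm-e^{-2\pi iz}H^\pm
$$

defines a single holomorphic function on a lower half-plane.

By (9), $k(-\bar s)=\overline{k(s)}$. This gives $H^+(z)=-\overline{H^-(-\bar z)}$, and so $\Phi(z)=-\overline{\Phi(-\bar z)}$. Moreover $\Phi-1/z=O(|z|^{-3/2})$, and

$$
\Phi(z+1)-2\Phi(z)+\Phi(z-1)-2\Phi(z)^3=e^{-2\pi iz}R(z) \tag{10}
$$

with $R$ holomorphic and $O(|z|^{-3/2})$.

For a holomorphic $F=O(|z|^{-3/2})$ on a lower half-plane, put

$$
\widehat F(\xi)=\frac1{2\pi i}\int_{\operatorname{Im}z=-b}F(z)e^{i\xi z}\,dz .
$$

This function is independent of $b$, continuous and exponentially bounded. Letting $b\to\infty$ shows that it vanishes for $\xi\le0$. By Fourier inversion, $F(z)=i\int_0^\infty\widehat F(\xi)e^{-i\xi z}d\xi$ when $-\operatorname{Im}z$ is large.

Apply this to $F=\Phi-1/z$ and set $a=1+\widehat F$. Then

$$
\Phi(z)=i\int_0^\infty a(\xi)e^{-i\xi z}\,d\xi,\qquad a(0)=1,
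$$

and $a$ is real by the symmetry of $\Phi$. The transform of the right side of (10) is $\widehat R(\xi-2\pi)$, which vanishes for $\xi\le2\pi$. Therefore

$$
2\sin^2(\xi/2)\,a(\xi)=(a*a*a)(\xi)\qquad(0\le\xi\le2\pi),
$$

where $*$ denotes convolution on $[0,\infty)$. Let $\xi_0$ be the first zero of $a$ in $(0,2\pi]$, or $2\pi$ if there is none. At $\xi_0$ the left side vanishes and the right side is positive. This is a contradiction. ∎

### 3.3 Proof of Proposition 4

*Reduction to a periodic function.* Let $U^-=U$ and $U^+(x)=-U(-x)$. Both solve (3), and $g_+(U^+(x))=U^+(x+h)$. We work in the rectangle

$$
|\operatorname{Re}x|<20h,\qquad d=\tfrac\pi2-|\operatorname{Im}x|>D_1h,
$$

where $D_1$ is a large constant. The disc of radius $d/4$ about such a point lies in $\Omega\cap(-\Omega)$. On this disc, $|\sigma|\asymp d^{-2}$ and $\sigma'/\sigma=O(1/d)$. On the disc of radius $d/8$, (4) and Cauchy's estimate give

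$$
U^\pm-q=O(h^2d^{-3}),\qquad (U^\pm)'=\sigma\,\big(1+O(h^2/d^2)\big).
$$

In particular $(U^+)'=\sigma(x)(1+O(h/d))$ on the disc of radius $h$ about $x$. So $U^+$ is univalent there, and its image contains $U^-(x)$. We obtain a holomorphic function $\theta$, real on the real axis, with

$$
U^-(x)=U^+(\theta(x)),\qquad |\theta(x)-x|\le Ch^2/d .
$$

Let $\rho(x)=\theta(x+h)-\theta(x)-h$. Let $A(x)$ and $B(x)$ be the means of $(U^+)'$ over the segments $[\theta(x)+h,\theta(x+h)]$ and $[\theta(x),\theta(x+h)-h]$. Up to factors $1+O(h^2/d^2)$, they equal $\sigma(x+h)$ and $\sigma(x)$, respectively. Subtracting (3) for $U^+$ at $\theta(x+h)$ from (3) for $U^-$ at $x+h$ gives

$$
A(x+h)\rho(x+h)=B(x)\rho(x).
$$

Consequently $\Theta(x)=\sigma(x)\sigma(x+h)\rho(x)$ satisfies

$$
\Theta(x+h)=e^{\chi(x)}\Theta(x),\qquad |\chi|\le Ch^2/d^2,\qquad |\Theta|\le Ch^2d^{-5}\le Ch^{-3},
$$

with $\chi$ holomorphic.

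Apply Lemma 5 to $\chi$ in the variable $x/h$. It gives a function $\omega$ that is bounded uniformly in $h$. Then $\Pi=e^{-\omega}\Theta$ extends to an $h$-periodic holomorphic function on the strip $d\ge D_2h$, where $D_2=D_1+2$. In that strip $|\Pi|\asymp|\Theta|$ for $|\operatorname{Re}x|\le10h$. Thus

$$
\Pi(x)=\sum_{m\in\mathbb Z}\Pi_me^{2\pi imx/h},\qquad |\Pi_m|\le Ch^{-3}e^{-|m|(\pi^2/h-2\pi D_2)}. \tag{11}
$$

For real $|x|\le5h$ we have $\Sigma(U(x))=A(x)\rho(x)$, so $|\Sigma(U(x))|\asymp|\Pi(x)|$. Since $U(x)=x+O(h^2)$ there,

$$
\max_{|y|\le2h}|\Sigma(y)|\asymp p:=\max_{\mathbb R}|\Pi| .
$$

*Upper bound.* Since $\Sigma(0)=0$, the function $\Pi$ has a real zero. Hence $|\Pi_0|\le\sum_{m\ne0}|\Pi_m|$, and (11) gives $p\le C\delta$.

*Lower bound.* Suppose that $p/\delta\to0$ along a sequence $h\to0$. With $x=i\pi/2+hz$, set

$$
\phi_h^\pm(z)=hU^\pm(x),\qquad \vartheta_h(z)=\frac{\theta(x)-x}{h}.
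$$

Fix $b_0$ large. By (4) and Montel's theorem, along a subsequence these functions converge locally uniformly for $\operatorname{Im}z<-b_0$. The limits $\phi^\pm$ are defined for $\pm\operatorname{Re}z>-15$, and the limit $\vartheta$ for $|\operatorname{Re}z|<10$. Since $h\coth(hz)\to1/z$ and $\mu/h^2\to2$, the functions $\phi^\pm$ satisfy (9). Also

$$
\phi^-(z)=\phi^+(z+\vartheta(z)),\qquad \vartheta(z)=O(1/|z|).
$$

Fix $z$ and let $b=-\operatorname{Im}z$. In the series (11), the terms with $m\ge-1$ contribute at most $Cpe^{\pi^2/h}=o(h^{-3})$, because $|\Pi_m|\le p$. The terms with $m\le-2$ contribute at most $Ch^{-3}e^{-4\pi b}$. Since $|\rho(x)|/h\asymp h^3b^4|\Theta(x)|$, we obtain in the limit

$$
|\vartheta(z+1)-\vartheta(z)|\le Cb^4e^{-4\pi b}\qquad(|\operatorname{Re}z|<9). \tag{12}
$$

Apply Lemma 5 to $e^{2\pi iz}(\vartheta(z+1)-\vartheta(z))$. It shows that, on $0\le\operatorname{Re}z\le1$, the function $e^{2\pi iz}\vartheta(z)$ is the sum of a bounded function and a $1$-periodic holomorphic one. The periodic part is $o(e^{2\pi b})$. As a function of $e^{-2\pi iz}$ it therefore has a removable singularity at $0$, so it is bounded.

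After increasing $b_0$ and using (12) again, we get $\vartheta=O(e^{-2\pi b})$ for $|\operatorname{Re}z|<5$. Since $(\phi^+)'=O(|z|^{-2})$, it follows that $e^{2\pi iz}(\phi^--\phi^+)=O(|z|^{-2})$ there. This contradicts Lemma 6. Hence $p\ge c\delta$.

*The sign.* As $\Sigma$ is odd, $\Sigma\ge c\delta$ at some point of $[-2h,2h]$. For $y=O(h)$, (7) and (8) give

$$
\Sigma(g(y))=g_+^{-1}(g(y))-y=(1+O(h))\,\Sigma(y).
$$

At most three applications of $g^{-1}$ move that point into $[-2h,0)$. ∎

## 4 Proof of the main result

By Proposition 2, we must find how quickly an orbit with a negative minimum can develop a large positive slope. The argument has five steps.

1. *Step 1.* We follow the orbit from its minimum to the level $0$.
2. *Step 2.* We follow it from the level $0$ to the level $2$, if it gets there.
3. *Step 3.* We use Proposition 4 to find the shortest total duration.
4. *Step 4.* We deduce the estimates on the amplitude.
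5. *Step 5.* We prove the bound in $L^2$.

The orbits of the two nonlinearities agree until they leave $[-2,2]$, so Steps 1–3 apply to both.

We shall use twice the following consequence of comparison with a hyperbolic cosine. If $w_j\ge0$ is nondecreasing and $\Delta w_j\ge\frac32h^2w_j$ on an interval of indices, then on that interval

$$
w_j\ge\tfrac13e^{h(j-i)}w_i\quad(i\le j),\qquad\text{and hence}\qquad h\sum_jw_j\le C\max_jw_j. \tag{13}
$$

*Step 1. Departure from the minimum.* Let $Y$ be an orbit with

$$
-1<Y_0<0,\qquad Y_{-1}\ge Y_0,\qquad Y_1\ge Y_0. \tag{14}
$$

Orbits are strictly convex while in $(-1,0)$. So $Y_j$ is nondecreasing for $j\ge0$ until it becomes positive, which it eventually does. Let $k$ be any index with $Y_0,\dots,Y_k\le0$. For $0\le j\le k$ put

$$
w_j=1+Y_j,\qquad a_j=g(Y_j)-Y_{j+1}.
$$

We first show that $h\sum_{j=0}^kw_j\le C$. Where $Y_j\le-1/2$ we have $\Delta w_j\ge\frac34\mu w_j$, so (13) applies. Where $-1/2<Y_j<0$ we have $\Delta|Y_j|\le-\frac32h^2|Y_j|$. Sturm comparison with $\sin(hj)$ shows that there are only $O(1/h)$ such indices. This proves the bound.

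By (14), $0\le Y_1-Y_0\le\Delta Y_0=O(h^2w_0)$. So (7) gives $a_0\asymp hw_0$. The identity $g+g^{-1}=S$ gives

$$
a_j=Y_{j-1}-g^{-1}(Y_j)=\frac{a_{j-1}}{g'(\xi_j)},
$$

with $\xi_j$ between $g^{-1}(Y_j)$ and $Y_{j-1}$. By induction, $a_j>0$ and $-1<\xi_j\le Y_{j-1}$. Hence (7) and the bound on $h\sum w_j$ yield $a_j\asymp hw_0e^{-2hj}$.

Next, $w_{j+1}=w_je^{2h+O(hw_j)}-a_j$ and $a_j/w_j\le Che^{-2hj}$. Taking logarithms and summing gives $w_k\asymp w_0e^{2hk}$. Therefore

$$
a_k\asymp he^{-4hk}\qquad\text{whenever }Y_k\in[-2h,0]. \tag{15}
$$

The largest admissible $k$ does satisfy $Y_k\in[-2h,0]$, since then $g(Y_k)>Y_{k+1}>0$.

*Step 2. Passage near the opinion $1$.* Take $k$ as in (15), and put $b_j=Y_{j+1}-g_+(Y_j)$ for $j\ge k$. Then

$$
a_k+b_k=\Sigma(Y_k). \tag{16}
$$

As long as $Y_k,\dots,Y_j\in[-2h,2]$, (8) gives

$$
b_j=g_+^{-1}(Y_j)-Y_{j-1}=\frac{b_{j-1}}{g_+'(\xi_j)}, \tag{17}
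$$

with $\xi_j$ between $Y_{j-1}$ and $g_+^{-1}(Y_j)$.

If $b_k\le0$, then $Y_{j+1}\le g_+(Y_j)<1$ for as long as the orbit is nondecreasing.

If $b_k>0$, we say that the orbit *escapes*. It then keeps increasing: below $1$ because $Y_{j+1}>g_+(Y_j)>Y_j$, and from $1$ on by convexity. It cannot stay below $1$. Otherwise it would converge to $1$ and $b_j$ would tend to $0$, whereas $g_+'<1$ near $1$. So $Y_j\to+\infty$. Let $\ell$ be the last index with $Y_\ell\le2$.

While $Y_j<1$, we have $1-Y_{j+1}\le(1-h/2)(1-Y_j)$. While $Y_j\ge1$, (13) applies to $Y_j-1$. Thus $h\sum_{j=k}^\ell|1-Y_j|\le C$, and (8) and (17) give

$$
b_j\asymp b_ke^{2h(j-k)}\qquad(k\le j\le\ell).
$$

We claim that $b_\ell\asymp h$. Since $g_+(y)\le\max\{y,1\}$,

$$
1<Y_{\ell+1}-1\le\sum_{j=k}^\ell b_j\le Cb_\ell/h .
$$

This is the lower bound. As $b_k\le C\delta$ by (16) and Proposition 4, it also implies $\ell-k\ge1/h$. Now sum the inequality $Y_{j+1}-Y_j\ge b_j-4h$ over the $\lfloor1/h\rfloor$ indices preceding $\ell$. The left side adds up to at most $3$, so $b_\ell\le Ch$. We conclude that

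$$
b_j\asymp he^{-2h(\ell-j)}\qquad(k\le j\le\ell). \tag{18}
$$

*Step 3. The fastest escape.* Let $\Lambda=\log(h/\delta)=\pi^2/h-4\log(1/h)$. From $h=\sqrt{3\lambda/2}\,(1+O(\lambda))$ we get

$$
\frac{3\Lambda}{4h}=\frac{N_c}2+O(1/h).
$$

For an escaping orbit, both terms on the left of (16) are positive. By (15), (18) and Proposition 4,

$$
he^{-4hk}+he^{-2h(\ell-k)}\le C\delta .
$$

Hence $k\ge(\Lambda-C)/(4h)$ and $\ell-k\ge(\Lambda-C)/(2h)$, so that

$$
\ell\ge\frac{N_c}2-\frac Ch. \tag{19}
$$

We now show that one of the symmetric orbits $Y(\alpha)$ attains this bound. Given $k\ge0$ and $\bar y\in(-1,0)$, there is $\alpha\in(-1,\bar y]$ such that

$$
Y_0(\alpha)\le\dots\le Y_k(\alpha)=\bar y. \tag{20}
$$

Indeed, $\max_{0\le j\le k}Y_j(\alpha)$ is continuous in $\alpha$, equals $-1$ at $\alpha=-1$, and is at least $\bar y$ at $\alpha=\bar y$. So it equals $\bar y$ for some $\alpha$. That orbit satisfies (14), and by Step 1 the maximum is attained at $j=k$.

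Take $\bar y=y^*$ from Proposition 4, and $k=\lceil(\Lambda+C_1)/(4h)\rceil$ with $C_1$ a large constant. By (15), $a_k\le\Sigma(y^*)/2$. So $b_k>0$ and $b_k\asymp\delta$. Denote this escaping orbit by $Y^*=Y(\alpha^*)$. By (18), it satisfies

$$
\ell=\frac{N_c}2+O(1/h). \tag{21}
$$

Its $2k+1$ entries $Y^*_{-k},\dots,Y^*_k$ are negative, and $2k+1\ge N_c/3$ if $C_1$ is large.

*Step 4. Estimates on the amplitude.* If $\alpha\ge1$, convexity gives $\Gamma(\alpha)\ge1$ and $P(\alpha)\ge0$. The case $\alpha\le-1$ is symmetric. So only $|\alpha|<1$ contributes to $m^*$. Since $G$ is odd, we may assume that $P(\alpha)>0$.

Let $i\in[0,n]$ be the smallest index with $Y_i\le\dots\le Y_{n+1}$. Then $Y_{i\pm1}\ge Y_i$; for $i=0$ this uses the symmetry of $Y(\alpha)$. Hence $\Delta Y_i\ge0$, so $Y_i\in[-1,0]\cup[1,\infty)$. The values $-1,0,1$ would make the orbit constant. A value above $1$ is also impossible, because an orbit that enters $[1,\infty)$ from below increases strictly from then on.

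Thus the orbit shifted by $i$ satisfies (14), and Steps 1–3 apply to it. If it does not escape, then $P(\alpha)\le h+Ch^2$ by (7) and (8). If it escapes, (19) still holds in the unshifted indices, because $i\ge0$. By (18),

$$
P(\alpha)\le h\big(1+Ch+Ce^{-2h(\ell-n)}\big)\qquad\text{if }n\le\ell. \tag{22}
$$

*Proof of (a).* For $C_0$ large, (19) gives $n\le\ell$. So (22) yields

$$
m^*\le h\big(1+Ch+Ce^{-h(N_c-N)}\big).
$$

Conversely, apply (20) with $k=n$ and $\bar y=-h$. This steady state has negative entries and $P(\alpha)>0$. By (7) and (15),

$$
m^*\ge P(\alpha)=g(-h)+h-a_n\ge h\big(1-Ch-Ce^{-4hn}\big).
$$

Since $h/3=\sqrt{\lambda/6}\,(1+O(\lambda))$ and $h\ge\sqrt\lambda$, part (a) follows from Proposition 2.

*Proof of (b).* We follow an escaping orbit beyond the index $\ell$. By (8) and (18), $Y_\ell\le2<Y_{\ell+1}\le Y_\ell+Ch$.

In the cubic case, for $j>\ell$ we have $Y_{j+1}\le Y_j^3$ and

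$$
Y_{j+1}-Y_j\ge\Delta Y_j\ge h^2Y_j^3 .
$$

The first inequality gives

$$
\log\log Y_{j+1}\le(j-\ell)\log3+1\qquad(j>\ell). \tag{23}
$$

By the second, once the orbit exceeds a level $L\ge2$, it exceeds $2L$ after at most $\lceil2/(hL)\rceil$ further steps. Summing over dyadic levels, we find $\ell'=\ell+O(1/h)$ with $hY_{\ell'}\ge e$. From then on $hY_{j+1}\ge h(Y_{j+1}-Y_j)\ge(hY_j)^3$. Therefore

$$
\log\log(Y_{j+1}-Y_j)=(j-\ell)\log3+O(1/h)\qquad(j\ge\ell+C/h). \tag{24}
$$

In the Lipschitz case, $G(y)=16-11y$ for $y\ge2$. So for $r\ge0$,

$$
Y_{\ell+r}=\tfrac{16}{11}+c_1\cosh\nu(r-\tfrac12)+c_2\sinh\nu(r-\tfrac12).
$$

Here $c_1\asymp1$ and $0\le c_2\le C$, because $\nu\asymp h$. Hence

$$
Y_{j+1}-Y_j\asymp he^{\nu(j-\ell)}\qquad(j\ge\ell+1/h), \tag{25}
$$

and the upper bound in (25) holds for all $j\ge\ell$.

Now take $j=n=N/2+O(1)$. The upper bounds in (b) follow from (19), (22), (23) and (25). The lower bounds follow from (21), (24) and (25), applied to $Y^*$, once $C_0$ is large.

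*Step 5. The bound in $L^2$.* Let $\Gamma=\Gamma(\alpha^*)$ and $E=(\Gamma_N-\Gamma_{N-1})/2$. By (21), (24) and (25) with $j=n-1$, the number $E$ satisfies the estimates of (b). Moreover $\Gamma\ge-1$, $\Gamma_{N-1}>2$, and $\Gamma$ has at least $N_c/3$ negative entries.

Let $\boldsymbol y$ solve (2) with $\boldsymbol y^0=(-1,\dots,-1)^T$ and a control as in (c), so that $\|\boldsymbol u\|_{L^2}\le\sqrt3\,E$. As long as $y_1,y_N\le\Gamma_N$, comparison for the agents $2,\dots,N-1$ gives $\boldsymbol y\le\Gamma$. During that time $w=\max\{y_N-\Gamma_{N-1},0\}$ satisfies $\dot w\le-w+|u_N|$, because $G\le0$ on $[1,\infty)$. Since $w(0)=0$, the Cauchy–Schwarz inequality gives

$$
w\le\frac{\|\boldsymbol u\|_{L^2}}{\sqrt2}<2E=\Gamma_N-\Gamma_{N-1}.
$$

The same holds at the other end. So neither $y_1$ nor $y_N$ ever reaches $\Gamma_N$, and $\boldsymbol y\le\Gamma$ on the whole time interval. This proves (c) and completes the proof of Theorem 1. ∎

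## 5 Conclusions and perspectives

For the two bistable nonlinearities considered here and small $\lambda$, a small influence at the ends imposes consensus on chains of up to about $\pi^2/\lambda$ agents, provided that time is free. Longer chains have steady states in which a central group of dissenters is protected by two pinned layers. In the cubic case, removing that group requires an amplitude that is doubly exponential in the number of additional agents.

Three questions remain open.

1. The control of Proposition 2 uses asymptotic convergence and a slow motion along steady states. We do not know the minimal control time for amplitudes close to $\sqrt{\lambda/6}$, or how it behaves as $N$ approaches $N_c$.

2. Proposition 2 holds for general dissipative nonlinearities, but the constant $\pi^2$ comes from the poles of the profile $\tanh x$. For other analytic balanced bistable nonlinearities, one may expect the threshold to depend on the complex singularities of the continuum front. This would require an analogue of Proposition 4.

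3. On lattices of higher dimension, steady states are no longer orbits of a planar map. It is not clear whether a comparably sharp threshold exists there.
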